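# Sample size limits for comparing sparse Gaussian Bayesian networks with graph ordering given or unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2021) call two Gaussian Bayesian networks identical if they have the same edge coefficients, whatever their noise variances. For networks with $p$ nodes and $O(p)$ edges, their consistency result requires $\log n/p\to\infty$. We find the exponent of $p$ in the sample size $n$ needed to detect a fixed difference in some coefficient. We assume $O(p)$ edges and covariance eigenvalues bounded away from zero and infinity, with no bound on node degrees.

With the ordering given, the exponent is $3/4$. Every fixed difference can be detected, by exhaustive search, when $n\ge p^{3/4}(\log p)^4$. A sufficiently small fixed difference cannot be detected by any test when $n=o(p^{3/4})$.

With the ordering unknown, the exponent is $1$. A fixed difference that persists under every ordering can be detected when $n/p\to\infty$. For each $\gamma>0$, some such difference, of a size depending on $\gamma$ but not on $p$, cannot be detected when $n\le p^{1-\gamma}$.

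**Keywords:** Differential Gaussian Bayesian network; Hubs; Minimax testing; Ordering; Sparsity

## 1. Introduction

### 1.1. A question from an epigenetic study

Zhang et al. (2021) asked whether a network of DNA methylation sites differs between subjects who were and were not exposed to smoke in utero. Their model gives the two populations a common graph ordering and separate noise variances. Their Proposition states that, for a given ordering, an approximate posterior probability identifies whether the networks are identical. It assumes $O(p)$ edges, comparable sample sizes, and $\log n/p\to\infty$.

The last assumption asks for more than exponentially many subjects, while methylation studies often have fewer subjects than sites. We ask how far it can be relaxed when any test is allowed.

Two features of the model shape the answer. First, sparsity restricts only the total number of edges, so a node may have far more than $n$ parents. Second, the noise variances may change, so a difference between covariance matrices does not imply a difference between networks.

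### 1.2. Literature review

Inference on individual edges usually relies on degree bounds. Ren et al. (2015) estimate precision matrix entries consistently when the maximum degree is $o(n/\log p)$. Related conditions are used by Janková and van de Geer (2018) for directed graphs and by Xia et al. (2015) for differential networks. Bradic et al. (2022) allow a dense regression vector but require a sparse row of the design precision matrix. A bound of $O(p)$ on the number of edges implies none of these conditions. Canonne et al. (2017) compare discrete Bayesian networks in total variation, which is a different hypothesis.

The closest results concern dense regression. With isotropic covariates, detecting or estimating a fixed explained variance takes about $\sqrt p$ observations (Verzelen and Villers, 2010; Dicker, 2014). Those models are networks with $O(p)$ edges. With an arbitrary well-conditioned covariance, Kong and Valiant (2018) show that the exponent tends to $1$ as the required error tends to zero. Their lower bound does not restrict the number of edges. To our knowledge, earlier work therefore leaves the exponent for networks with $O(p)$ edges anywhere between $1/2$ and $1$.

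We close this gap for both given and unknown orderings. The proofs use several known ideas:

- second moment calculations for planted submatrices (Butucea and Ingster, 2013);
- likelihood estimation of sparse directed graphs (van de Geer and Bühlmann, 2013);
- moment estimators and moment matching (Dicker, 2014; Kong and Valiant, 2018);
- selection by comparing estimators, in the spirit of Lepski (1991);
- comparison of weak observations with sparse queries, as in information percolation (Polyanskiy and Wu, 2020).

Section 2 gives the model and the results. Section 3 constructs the networks behind the lower bounds, and Section 4 discusses what remains open. The proofs are completed in the appendices.

## 2. Methodology

### 2.1. The model

We observe $n$ independent copies of $X\sim N(0,\Sigma_x)$ and, independently, $n$ copies of $Y\sim N(0,\Sigma_y)$. For an ordering $O$ of the $p$ nodes, regression on predecessors gives
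$$X_j=\sum_{i\text{ before }j}\beta^{(x)}_{ij}X_i+\epsilon^{(x)}_j,\qquad Y_j=\sum_{i\text{ before }j}\beta^{(y)}_{ij}Y_i+\epsilon^{(y)}_j .$$
The edges are the nonzero coefficients. Put
$$D(O)=\max_{i,j}\big|\beta^{(x)}_{ij}-\beta^{(y)}_{ij}\big| .$$

Fix constants $M>1$ and $K\ge1$. The pair is *regular under $O$* if 1) both covariance matrices have their eigenvalues in $[1/M,M]$, and 2) both networks have at most $Kp$ edges under $O$. For $\delta>0$ we consider two testing problems.

| Ordering | Identical networks | Differential networks |
|---|---|---|
| $O$ given | Regular under $O$, with $D(O)=0$ | Regular under $O$, with $D(O)\ge\delta$ |
| Unknown | Regular under some $O$ with $D(O)=0$ | Regular under some ordering, with $D(O)\ge\delta$ for every $O$ |

The requirement "for every $O$" keeps the last two hypotheses disjoint. For example, let node 2 equal node 1 plus noise. Let node 1 have variance 1, and let the noise have variance 1 in one population and 2 in the other. The forward coefficients agree, but the reverse coefficients are $1/2$ and $1/3$.

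The risk of a test is the sum of its worst-case type I and type II error probabilities. Write $R_{\rm given}(\delta)$ and $R_{\rm unknown}(\delta)$ for the infimum over all tests. Guessing has risk 1. All limits are as $p\to\infty$, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.2. Comparison with the ordering given

**Proposition 1.** *There is $\delta=\delta(M)>0$ such that $R_{\rm given}(\delta)\to1$ whenever $n/p^{3/4}\to0$.*

**Proposition 2.** *Assume 1) the pair is regular under the given ordering, and 2) $n\ge p^{3/4}(\log p)^4$. There are estimators such that, in each population,*
$$\max_{i,j}|\hat\beta_{ij}-\beta_{ij}|\le C(\log p)^{-1/6}$$
*with probability at least $1-C/p$, where $C$ depends only on $M$ and $K$. Consequently $R_{\rm given}(\delta)\to0$ for every fixed $\delta>0$.*

The proofs are in Appendices I and II. In Proposition 2, every coefficient is estimated consistently, including those of nodes with order $p$ parents.

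The exponent has an informal explanation. Consider $k$ hubs attached to a set of $m$ nodes by $p$ edges of weight $n^{-1/2}$, each too weak to be seen alone. Together these edges have operator norm about $p/\sqrt{nkm}$. A search over both node sets finds them if $m\ll n$, and a search over the hubs alone finds them if $kp\ll n^2$. An effect of constant size can thus stay hidden when $p^2/n\gtrsim km\gtrsim n^3/p$, that is, when $n\lesssim p^{3/4}$.

### 2.3. Comparison with the ordering unknown

**Proposition 3.** *For each $\gamma\in(0,1)$ there is $\delta=\delta(M,\gamma)>0$ such that $R_{\rm unknown}(\delta)\to1$ whenever $n\le p^{1-\gamma}$. If $n/p\to\infty$, then $R_{\rm unknown}(\delta)\to0$ for every fixed $\delta>0$.*

The proof is in Appendix III. Its second part does not use sparsity. So the assumption of $O(p)$ edges lowers the exponent when the ordering is given, and does not lower it when the ordering is unknown.

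In both lower bounds, the difference of size $\delta$ occurs between two specified nodes, under every ordering. Telling the analyst which two nodes to examine does not help.

## 3. Construction of Hard Networks

We construct two priors, each supported on its hypothesis with probability tending to one. If the resulting laws of the data have total variation distance tending to zero, the minimax risk tends to one.

### 3.1. A pair of probe nodes

Let $Z\sim N(0,\Gamma)$ describe $p-2$ nodes. Choose a vector $c$ and numbers $\kappa,\omega\in(0,1]$ such that
$$Q:=c^T\Gamma^{-1}c\le\kappa .$$
Add nodes $a,b$ by setting
$$\Sigma_x=\begin{pmatrix}\Gamma&c&c\\c^T&1+\kappa&\kappa\\c^T&\kappa&1+\kappa\end{pmatrix},\qquad \Sigma_y=\Sigma_x+\omega(e_ae_a^T+e_be_b^T).\tag{1}$$

**Lemma 1.** *If $Q=\kappa$, then $D(O)=0$ for every ordering ending in $a,b$. If $Q<\kappa$, then under every ordering the coefficient joining $a$ and $b$ differs between the populations by at least $\omega(\kappa-Q)/6$.*

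*Proof.* Given a subvector $Z_T$, the covariance of $(X_a,X_b)$ is $I+R_T\mathbf1\mathbf1^T$, where
$$R_T=\kappa-c_T^T\Gamma_{TT}^{-1}c_T\in[\kappa-Q,\kappa].$$
In the second population it is $(1+\omega)I+R_T\mathbf1\mathbf1^T$.

If $Q=\kappa$, the probes are independent given $Z$, and both have coefficients $\Gamma^{-1}c$ in both populations. This proves the first claim.

For any ordering, let $T$ consist of the non-probe predecessors of the later probe. Its coefficients on the earlier probe differ by
$$\frac{R_T}{1+R_T}-\frac{R_T}{1+\omega+R_T}\ge\frac{\omega(\kappa-Q)}6.\qquad\square$$

An observation from $\Sigma_y$ is an observation from $\Sigma_x$ with independent noise added to the probes. It therefore suffices to show that $2n$ observations from $\Sigma_x$ cannot distinguish the priors.

### 3.2. Hidden hubs

Let $q=\lfloor(p-2)/2\rfloor$ and $r=q^{1/4}$. Write $Z=(V,U)$ with $V,U\in\mathbb R^q$, leaving one node isolated if $p$ is odd. The given ordering is $V,U,a,b$.

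For $i,h\le q$, draw independently
$$s_i\sim{\rm Ber}(1/r),\qquad u_h\sim{\rm Ber}(1/r^2),\qquad m_{ih}\sim{\rm Ber}(1/r).$$
Let $S$ and $H$ be the supports of $s$ and $u$, and call the elements of $H$ hubs. The matrix $N_{ih}=s_iu_hm_{ih}$ defines a bipartite graph.

Let $\mathcal E$ be the event that each of the following counts is within a factor $1\pm r^{-1/4}$ of its mean:

- $|S|$ and $|H|$, with means $r^3$ and $r^2$;
- the degree of each node of $S$ and of each hub, with means $r$ and $r^2$;
- the number of common neighbours of any two hubs, with mean $r$.

We also require on $\mathcal E$ that
$$\|N-su^T/r\|^2\le6r^2.\tag{2}$$
Appendix I shows that $P(\mathcal E)\to1$.

Fix a small $\theta>0$ and put
$$v=r^{-3/2}s,\qquad c=(\theta v,0),\qquad\kappa=\theta^2(1+\theta^2),\qquad\omega=\theta .$$

**Identical networks.** On $\mathcal E$, define $\tau>0$ by $\|v\|^2+\tau^2\|N^Tv\|^2=1+\theta^2$. Then $\tau=(1+o(1))\theta r^{-3/2}$. Let $\Lambda$ be the lower Cholesky factor of $I+\tau^2N^TN$, and set
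$$\Lambda U=\tau N^TV+\epsilon,\qquad V,\epsilon\sim N(0,I)\text{ independent}.$$
This gives
$$\Gamma=\begin{pmatrix}I&F\\F^T&I\end{pmatrix},\qquad F=\tau N\Lambda^{-T},\qquad(\Gamma^{-1})_{VV}=I+\tau^2NN^T .$$
Hence $Q=\kappa$. There are $(1+o(1))r^4$ edges from $V$ to $U$, at most $(1/2+o(1))r^4$ among the hubs, and $O(r^3)$ into the probes. The total is below $p$ for large $p$.

**Differential networks.** Keep $c,\kappa,\omega$ and take $\Gamma=I$. There are $O(r^3)$ edges, and $\kappa-Q\to\theta^4$. Lemma 1 gives a difference of at least $\delta=\theta^5/12$.

On $\mathcal E$ we have $\|F\|\le\tau\|N\|\le2\theta$. All covariance matrices are thus within $O(\theta)$ of $I$, and both pairs are regular when $\theta$ is small in terms of $M$.

### 3.3. Hidden positions

With the ordering unknown, a bounded number of hubs is enough. Fix an integer $L$, a small $\alpha>0$, and a function $f:\{0,\dots,L-1\}\to(-1,1)$. Take hubs $\xi_1,\dots,\xi_L$ and $q=\lfloor p/(L+3)\rfloor$ leaves $Z_1,\dots,Z_q$. All other non-probe nodes are isolated and standard normal.

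Give the leaves independent uniform labels $x_i\in\{0,\dots,L-1\}$. Define $\Gamma$ by
$${\rm Cov}(\xi)=I,\qquad{\rm Cov}(Z_i,\xi_h)=\frac{\alpha}{\sqrt q},\qquad{\rm Cov}(Z_i,Z_j)=1_{\{i=j\}}+\frac{\alpha^2\max(x_i,x_j)}q .\tag{3}$$
Let $c_i=\alpha f(x_i)/\sqrt q$ on the leaves, and let $c$ vanish elsewhere.

Order the hubs by index, place leaf $i$ after exactly $x_i$ hubs, and put $a,b$ last. By (3), the variable
$$Z_i-\frac\alpha{\sqrt q}\sum_{h\le x_i}\xi_h$$
is uncorrelated with every predecessor of $Z_i$. So a leaf has only hubs as parents. Every edge touches a hub or a probe, and there are at most $(L+2)(q+L+2)\le p$ edges for large $p$.

On functions of a uniform label, define
$$(\mathcal Kf)(x)=E_{x'}\big[(L-\max(x,x'))f(x')\big].$$
Given the hubs, the leaves have covariance $1_{\{i=j\}}-\alpha^2(L-\max(x_i,x_j))/q$. It follows that $Q$ is a smooth function of the empirical label frequencies, and
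$$Q=Q_f+O_P(q^{-1/2}),\qquad Q_f=\alpha^2\langle f,(I-\alpha^2\mathcal K)^{-1}f\rangle .\tag{4}$$
The inner product is taken under the uniform law. Appendix III finds two functions with different $Q_f$ that the data cannot distinguish.

## 4. Summary and Discussion

For well-conditioned networks with $O(p)$ edges, detecting every fixed coefficient difference has sample size exponent $3/4$ with the ordering given and $1$ with the ordering unknown. For unequal sample sizes, the upper bounds apply to the smaller size and the lower bounds to the larger.

The constructions also apply to a single population. In (1), the partial correlation of the probes is $(\kappa-Q)/(1+\kappa-Q)$. Both lower bounds therefore hold for testing one conditional independence in a network with at most $p$ edges.

Some questions remain. A factor $(\log p)^4$ separates Propositions 1 and 2. The estimator in Proposition 2 uses $M$, $K$ and exhaustive search, and we do not claim that the posterior of Zhang et al. (2021), or any polynomial-time method, attains the same bound. In Proposition 3, $\delta$ depends on $\gamma$, and the exact threshold for one fixed $\delta$ is not determined.

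## Appendix I. Proof of Proposition 1

We use Section 3.2. Increasing $n$ if necessary, assume $n\to\infty$ and $\lambda:=n/r^3\to0$.

**1. The event $\mathcal E$.** The counts defining $\mathcal E$ are binomial with means at least $r$. Chernoff's inequality and a union bound control all of them.

For (2) we use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Suppose independent positive semidefinite $k\times k$ matrices have norms at most $B$, and their sum has expectation of norm at most $\mu$. Then the sum has norm at most $e\mu$ with probability at least $1-ke^{-\mu/B}$.

Condition on $S,H$, and put $z_i=(m_{ih}-1/r)_{h\in H}$ for $i\in S$. Apply the inequality to $z_iz_i^T1\{\|z_i\|^2\le2r\}$, with $B=2r$ and $\mu=2r^2$. The degree bounds make every indicator equal to one. Hence $P(\mathcal E)\to1$.

**2. An entrywise bound.** On $\mathcal E$, the off-diagonal entries of $A=I+\tau^2N^TN$ are at most $2\theta^2/r^2$ and vanish outside $H\times H$. Their row sums are at most $4\theta^2$.

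Row $h$ of $\Lambda^{-1}$ is $(e_h-b_h)^T/\sigma_h$, where $\sigma_h\ge1$ and $b_h=A_{<h,<h}^{-1}A_{<h,h}$, padded with zeros. The vector $b_h$ is supported on $H$ and vanishes if $h\notin H$. Its defining equation, at a coordinate of largest magnitude, gives
$$\|b_h\|_\infty\le2\theta^2/r^2+4\theta^2\|b_h\|_\infty .$$
Thus $\|b_h\|_\infty\le1/(2r^2)$ for small $\theta$. Since nodes of $S$ have degree at most $2r$,
$$|F_{ih}|\le2\theta r^{-3/2}\tilde N_{ih},\qquad\tilde N_{ih}=s_iu_h(m_{ih}+1/r).\tag{5}$$
By (2), $\|\tilde N\|\le3r^{3/2}$.

**3. A more informative experiment.** Let $y=\sqrt n\,v+N(0,I)$, and put
$$\pi_i=P(s_i=1\mid y_i),\qquad w=E(v\mid y)=r^{-3/2}\pi .$$
Bayes' formula gives $\pi_i\le e^{\sqrt\lambda y_i-\lambda/2}/(r-1)$. Therefore
$$E\pi_i^2=r^{-1}E(\pi_i\mid s_i=1)\le\frac{e^\lambda}{r(r-1)}\le\frac2{r^2}.\tag{6}$$
By Chebyshev's inequality, $\mathcal E'=\mathcal E\cap\{\|w\|^2\le3/r\}$ has probability tending to one.

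Put $\zeta=2\theta^2/(1+2\kappa)$, and pad $v,w$ with zeros on the $U$ coordinates. On $\mathcal E'$ define
$$\Delta_1=-4\zeta(vv^T-ww^T),\qquad\Delta_2=4(\Gamma-I).$$
Set both to zero off $\mathcal E'$. The auxiliary experiment consists of $y$ and $2n$ observations from each of $N(0,I+\Delta_1)$ and $N(0,I+\Delta_2)$.

We show that one procedure generates the original data from this experiment under both priors, with total variation error $o(1)$. First draw the probes, whose joint law is fixed. Given the probes, observation $t$ of $Z$ has law
$$N(g_tv,\ \Gamma-\zeta vv^T),\qquad g_t=\frac{\theta(X_{ta}+X_{tb})}{1+2\kappa}.$$
On $\mathcal E'$ this is the convolution of
$$N(g_tv,\tfrac14I),\quad N(0,\tfrac14I-\zeta ww^T),\quad N(0,\tfrac14(I+\Delta_1)),\quad N(0,\tfrac14(I+\Delta_2)).$$
The last three are available from the auxiliary experiment, and their convolution does not depend on $y$.

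For small $\theta$, we have $\|g\|^2\le n/4$ with probability tending to one. The first summand is then obtained from $g_ty/\sqrt n$ by adding, in each $V$ coordinate, Gaussian noise with covariance $I/4-gg^T/n$ across observations. Its $U$ coordinates are pure noise.

It now suffices to show that both auxiliary laws approach the reference law, in which $y$ is unchanged and the other observations are independent standard normals.

Let $\phi_A$ be the density of $N(0,I+A)$. For symmetric $A,B$ of norm below one, $\int\phi_A\phi_B/\phi_0=\det(I-AB)^{-1/2}$. The second moment of the likelihood ratio to the reference law is therefore $E(D_1D_2)$, where
$$D_l=\det(I-\Delta_l\Delta_l')^{-n}.$$
Primes denote a second copy of $(s,u,m)$, conditionally independent given $y$. By Cauchy–Schwarz, it is enough to prove $ED_l^2\le1+o(1)$ for $l=1,2$.

If either copy violates $\mathcal E'$, then $D_l=1$. The determinant bounds below are derived when both copies satisfy it.

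**4. The first determinant.** Put
$$x_0=\langle v-w,v'-w\rangle,\qquad x_1=\langle v-w,w\rangle,\qquad x_2=\langle v'-w,w\rangle .$$
Expansion gives
$${\rm tr}(\Delta_1\Delta_1')=16\zeta^2\{2\|w\|^2x_0+(x_0+x_1+x_2)^2-x_1^2-x_2^2\}.$$
Reduction to a $2\times2$ determinant gives
$$\det(I-\Delta_1\Delta_1')=1-{\rm tr}(\Delta_1\Delta_1')+(4\zeta)^4\det([v,w]^T[v',w])^2 .$$
For small $\theta$ the trace has absolute value at most $1/2$. Hence
$$\log D_1\le Cn\Big(|x_0|/r+\sum_lx_l^2\Big).$$

By (6), each $r^3x_l$ is a sum of independent centred variables bounded by one, with total variance at most $2r^2$. Put $T_l=r^3|x_l|$ and $\psi_l=\min(T_l^2/r^2,T_l)$. Bernstein's inequality gives $P(\psi_l\ge z)\le2e^{-c_0z}$ for an absolute $c_0>0$.

We always have $T_l/r\le1+\psi_l$. When both copies satisfy $\mathcal E'$, we also have $T_l\le4r^3$, so $T_l^2/r^3\le4\psi_l$. In all cases, then,
$$D_1^2\le\exp\{C\lambda(1+\psi_0+\psi_1+\psi_2)\}.$$
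Since $\lambda\to0$, Hölder's inequality gives $ED_1^2\le1+o(1)$.

**5. The second determinant.** For differential networks, $D_2=1$. For identical networks, $D_2=\det(I-16F^TF')^{-2n}$.

Let $J=H\cap H'$, and let $G$ be the $J\times J$ block of $64\theta^2r^{-3}\tilde N^T\tilde N'$. For small $\theta$, $\|G\|\le1/2$. Since $F^TF'$ is supported on $H\times H'$, only indices in $J$ contribute to traces of its powers. By (5),
$$\log D_2\le2n\sum_{l\ge1}\frac{{\rm tr}\,G^l}l\le2n({\rm tr}\,G+\|G\|_F^2).$$

Fix $h\in J$. Let $z$ be column $h$ of $\tilde N'$ with its entries outside $S$ set to zero. Its entries lie in $[0,2]$, and $\|z\|_1\le3r^2$. By (2),
$$\|\tilde N^Tz\|^2\le12r^2\|z\|^2+\frac{8|H|}{r^2}\|z\|_1^2\le72r^2\|z\|_1\le72r^3(\tilde N^T\tilde N')_{hh}.$$
Summing over $h$ gives $\|G\|_F^2\le C\,{\rm tr}\,G$. Consequently $D_2^2\le e^{\lambda'B}$, where $\lambda'=C\lambda$ and
$$B=\sum_{i\in S\cap S',\ h\in J}(m_{ih}+1/r)(m'_{ih}+1/r).$$

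Given the sets, the summands are independent, lie in $[0,4]$, and have mean $4/r^2$. So for large $p$,
$$E(e^{\lambda'B}\mid S,S',J)\le\exp(8\lambda'|S\cap S'||J|/r^2).$$
By (6), $|S\cap S'|$ is binomial with mean at most $2r^2$. It is independent of $J$. For $|J|\le2r^2$, averaging over it gives at most $e^{32\lambda'|J|}$. Finally, $|J|$ is binomial with mean one, and $D_2=1$ if $|J|>2r^2$. Thus
$$ED_2^2\le\exp(e^{32\lambda'}-1)+P(|J|>2r^2)=1+o(1).\qquad\square$$

## Appendix II. Proof of Proposition 2

We treat one population, with ordering $1,\dots,p$. If $\Theta$ is the precision matrix of the first $j$ variables, then $\beta_{ij}=-\Theta_{ij}/\Theta_{jj}$. Replacing the later variables by independent standard normals preserves regularity. It therefore suffices to estimate any specified entry $\Theta_{ab}$ of $\Theta=\Sigma^{-1}$ within $C(\log p)^{-1/6}$, with failure probability $O(p^{-3})$. A union bound then covers all coefficients. The test rejects if some estimated difference exceeds $\delta/2$.

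Take five disjoint subsamples of size $\lfloor p^{3/4}(\log p)^4/5\rfloor$, and call this size $n$. Their sample covariances are $S_1,\dots,S_5$. With $C_0$ a large constant, put
$$\ell=\log p,\quad\rho=\frac{(p\ell)^{1/2}}{n^{2/3}},\quad d=\frac{p\ell}{\rho^2n},\quad m=\Big\lceil\frac{C_0\rho^2n}\ell\Big\rceil,\quad k=\Big\lceil\frac{C_0\rho^2n^2}{p\ell}\Big\rceil .$$
For large $p$ we have $d\ge1$, $k\le m$, $m\ell=o(n)$ and $n\le p$. Also $\ell^2\rho=O(\ell^{-1/6})$.

Constants depend only on $M,K$. Matrix $O(\cdot)$ terms refer to operator norm. Every probabilistic bound in Steps 2–5 holds with failure probability $O(p^{-3})$, simultaneously over the sets considered.

**1. Two tools.** For a fixed matrix $B$ and a sample covariance $S$, the Gaussian Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$|{\rm tr}\,B(S-\Sigma)|\le C\big(\|B\|_F\sqrt{z/n}+\|B\|z/n\big)\tag{7}$$
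with probability at least $1-2e^{-z}$.

Let $\mathcal L$ be a fixed linear map with $\|\mathcal L(B)\|\le L_0\|B\|$, whose values have at most $z\le n$ rows and columns. Then, with probability at least $1-2e^{-z}$,
$$\|\mathcal L(S-\Sigma)\|\le CL_0\sqrt{z/n}.\tag{8}$$
Indeed, for unit vectors $x,y$, the functional $B\mapsto x^T\mathcal L(B)y$ is represented by a matrix of nuclear norm at most $L_0$. Apply (7), with $6z$ in place of $z$, over $1/4$-nets of the two spheres. The same net argument gives $\|S\|\le Cp/n$ with probability at least $1-2e^{-p}$.

The second tool is regression on predecessors. For a matrix indexed by nodes, call position $(j,i)$ *lower* if $i<j$. For positive definite $S$, let $\mathcal N(B;S)$ have row $j$ equal to $B_{j,<j}(S_{<j,<j})^{-1}$, padded with zeros. This map is linear in $B$ and vanishes when the lower entries of $B$ vanish. If $\Phi$ has only lower entries, then $\mathcal N(\Phi S;S)=\Phi$. Moreover,
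$$\|\mathcal N(B;S)\|\le C\ell\,\|B\|\,\|S^{-1}\|.\tag{9}$$
To see this, write $S=LL^T$ with $L$ lower triangular. Then $\mathcal N(B;S)=\mathcal T(BL^{-T})L^{-1}$, where $\mathcal T$ keeps the lower entries. Repeated halving of the node set splits the lower positions into $\lceil\log_2p\rceil$ families of rectangles. Within a family, the rectangles have disjoint rows and disjoint columns. This gives the classical bound $\|\mathcal T(B)\|\le\lceil\log_2p\rceil\|B\|$, and hence (9).

**2. A pilot estimate.** Write $\Theta=W^TW$ with $W$ lower triangular and of positive diagonal, so that $\epsilon=WX\sim N(0,I)$. The matrix $W$ has at most $(K+1)p$ nonzero entries and singular values in $[M^{-1/2},M^{1/2}]$. Counting supports and covering each, we find that the class of such matrices contains a Frobenius $1$-net of size $e^{Cp\ell}$.

Let $W^0$ minimise $\frac12{\rm tr}(W'S_1W'^T)-\log\det W'$ over this net. With $T=W'W^{-1}$, the expected criterion exceeds its value at $W$ by
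$$\tfrac12\|T-I\|_F^2+\sum_j(T_{jj}-1-\log T_{jj}).$$
This lies between two positive constant multiples of $\|W'-W\|_F^2$. By (7), its sampling error is at most
$$C\big(\|W'-W\|_F\sqrt{p\ell/n}+p\ell/n\big)$$
throughout the net. Comparison with a net point nearest to $W$ gives
$$\|R\|_F^2\le Cp\ell/n,\qquad R:=W-W^0 .$$
The matrix $R$ has at most $2(K+1)p$ nonzero entries.

Define two unknown sets.

- $H^*$ consists of $a$, $b$ and the nodes whose row or column of $R$ has squared norm above $\rho^2/d$.
- $G^*$ consists of the nodes whose row or column of $R$ has more than $d$ nonzero entries.

Since $\rho^6n^4=p^3\ell^3$, a sufficiently large $C_0$ gives $|H^*|\le k$ and $|G^*|\le m$.

Steps 3–5 are carried out for every set $H$ that contains $a,b$ and has $|H|\le2k$. Undefined estimates are set to zero. The error bounds are asserted only for $H\supseteq H^*$. Write $\bar H$ for the complement of $H$.

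**3. Estimating the block outside $H$.** If every row of a matrix $B$ has squared norm at most $\rho^2/d$, and every column has at most $d$ nonzero entries, then
$$\|Bx\|^2\le\frac{\rho^2}d\sum_i\sum_{j:B_{ij}\ne0}x_j^2\le\rho^2\|x\|^2 .$$

Let $G\supseteq G^*$ with $|G|\le2m$. Put $G'=G\setminus H$ and $T=G\cup H$. Let $R^\circ$ keep only the lower entries of $R_{\bar H\bar H}$ that lie in $G'\times G'$. Apply the preceding bound to the columns outside $G$, then its transpose to the remaining rows outside $G$, and finally bound the diagonal. This gives
$$\|R_{\bar H\bar H}-R^\circ\|\le3\rho .$$

From $WX=\epsilon$ we obtain
$$-W^0_{G'\bar H}X_{\bar H}=R^\circ_{G'G'}X_{G'}+W_{G'H}X_H+e,\qquad e=-\epsilon_{G'}+(R_{\bar H\bar H}-R^\circ)_{G'\bar H}X_{\bar H}.$$
Using the second subsample, regress coordinate $j$ of the left side on the predecessors of $j$ in $T$. The coefficient error is $\mathcal N(\widehat{\rm Cov}(e,X_T);(S_2)_{TT})$.

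The lower entries of ${\rm Cov}(\epsilon_{G'},X_T)$ vanish, and the rest of ${\rm Cov}(e,X_T)$ is $O(\rho)$. By (8) with $z=Cm\ell$, both sample covariances have error $O(\rho)$, uniformly in $H,G$. Let $\hat R(G)$ be the fitted coefficients on $X_{G'}$, padded to an $\bar H\times\bar H$ matrix. Then (9) gives
$$\hat R(G)=R_{\bar H\bar H}+O(\ell\rho)\qquad\text{whenever }G\supseteq G^*,\ |G|\le2m .$$

The estimate $\hat R(G)$ can be computed for any $G$. Choose $\hat G$ of size at most $m$ to minimise
$$\max_{|G_1|\le m}\|\hat R(\hat G)-\hat R(\hat G\cup G_1)\|.$$
The minimum is $O(\ell\rho)$, because $G^*$ is a candidate. Taking $G_1=G^*$ shows that
$$A:=W^0_{\bar H\bar H}+\hat R(\hat G)=W_{\bar H\bar H}+O(\ell\rho).\tag{10}$$

**4. Reduction to a few columns.** The block $W_{\bar H\bar H}$ need not be well conditioned. However, it arises by deleting $|H|$ rows from a matrix whose singular values are at least $M^{-1/2}$. By interlacing and (10), at most $|H|$ singular values of $A$ are below $\frac12M^{-1/2}$.

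Let the columns of $V$ be the coordinate vectors of $H$, followed by the right singular vectors for these small singular values. Let $P$ be the pseudoinverse of $A$ after discarding them. Both are padded to have $p$ rows. Then $V$ has at most $4k$ orthonormal columns, and
$$X=PAX_{\bar H}+VV^TX .$$
The known matrix $\Sigma_0=PP^T+VV^T$ has eigenvalues in $[1/C,C]$.

With $F=V-P[W_{\bar HH},0]$, we have
$$X-FV^TX=P\epsilon_{\bar H}+P(A-W_{\bar H\bar H})X_{\bar H}.$$
Taking covariances gives
$$\Sigma=PP^T+\Sigma VF^T+FV^T\Sigma-F(V^T\Sigma V)F^T+O(\ell\rho).\tag{11}$$

Put $\tilde S=V^TS_3V$. By (8), $\tilde S=V^T\Sigma V+O(\rho)$ uniformly in $H$. Define the affine maps
$$F(S)=V+P\big[\mathcal N(AS_{\bar HH};\tilde S_{HH}),0\big],\qquad\Psi(S)=[V,\ SV,\ F(S)].$$
We have
$$A\Sigma_{\bar HH}={\rm Cov}(\epsilon_{\bar H},X_H)-W_{\bar HH}\tilde S_{HH}+O(\ell\rho).$$
The properties of $\mathcal N$ therefore give $F(\Sigma)=F+O(\ell^2\rho)$. In particular, $\Psi:=\Psi(\Sigma)$ is bounded, and (11) becomes
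$$\bar\Sigma:=\Sigma_0+\Psi J\Psi^T=\Sigma+O(\ell^2\rho),\qquad J=\begin{pmatrix}-I&0&0\\0&0&I\\0&I&-\tilde S\end{pmatrix}.$$

Set $\Omega=\Psi^T\Sigma_0^{-1}\Psi$ and $\Xi=\Psi^T\bar\Sigma^{-1}\Psi$. Direct multiplication gives
$$(I+\Omega J)\Xi=\Omega,\qquad(I+\Omega J)^{-1}=I-\Xi J.\tag{12}$$
The inverse in (12) is bounded. The entry of $\Xi$ belonging to the columns $e_a,e_b$ of $V$ is $\Theta_{ab}+O(\ell^2\rho)$.

**5. Estimating $\Omega$.** Put $\hat\Omega=\Psi(S_4)^T\Sigma_0^{-1}\Psi(S_5)$. Then
$$\hat\Omega-\Omega=(\Psi(S_4)-\Psi)^T\Sigma_0^{-1}\Psi+\Psi(S_4)^T\Sigma_0^{-1}(\Psi(S_5)-\Psi).$$
By (9), the linear part of $\Psi(S)$ has norm at most $C\ell\|SV\|$. Also
$$\|S_4V\|^2\le\|S_4\|\,\|V^TS_4V\|\le Cp/n .$$
Apply (8) to each of the two terms, conditionally on the earlier subsamples, with $z=Ck\ell$. Uniformly in $H$,
$$\|\hat\Omega-\Omega\|\le C\ell^2\sqrt{p/n}\,\sqrt{k\ell/n}=O(\ell^2\rho).$$
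Let $t(H)$ be the $(a,b)$ entry of $(I+\hat\Omega J)^{-1}\hat\Omega$. By (12),
$$t(H)=\Theta_{ab}+O(\ell^2\rho)\qquad\text{whenever }H\supseteq H^*,\ |H|\le2k .$$

**6. Removing the unknown set.** With both sets containing $a,b$ and having size at most $k$, define
$$\hat\Theta_{ab}=\min_{H_1}\max_{H_2}t(H_1\cup H_2).$$
Taking $H_1=H^*$ bounds this above by $\Theta_{ab}+C\ell^2\rho$. Taking $H_2=H^*$ bounds it below by $\Theta_{ab}-C\ell^2\rho$. $\square$

## Appendix III. Proof of Proposition 3

If $n/p\to\infty$, both sample covariances are consistent in operator norm. The eigenvalue bounds then make all fitted regression coefficients consistent, uniformly over predecessor sets. The test that rejects when $\min_O\hat D(O)>\delta/2$ has risk tending to zero.

For the lower bound, we compare Gaussian observations with queries to covariance entries. Let $\eta\in\{0,1\}$ indicate the hypothesis. Let $\Delta$ be a random symmetric matrix such that
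$$|\Delta_{ij}|\le t\sqrt{u_iu_j}\tag{13}$$
for a fixed probability vector $u$. A *query* draws $i,j$ independently from $u$. It returns $(i,j)$ and a random sign with mean $\Delta_{ij}/(t\sqrt{u_iu_j})$. Observations from $N(0,I+\Delta)$ and queries are independent given $\Delta$. Write $\mathcal I$ for mutual information.

**Lemma 2.** *Fix $\gamma\in(0,1)$ and a sufficiently small $t>0$, depending only on $\gamma$. Uniformly over the joint law of $(\eta,\Delta)$,*
$$\mathcal I(\eta;\lfloor2p^{1-\gamma}\rfloor\text{ observations})\le\mathcal I(\eta;\lceil p^{1-\gamma/2}\rceil\text{ queries})+o(1).$$

*Proof.* Take $t\le1/2$, and call $b=\lceil\log_2p\rceil$ queries a batch. We first show that, for every joint law,
$$\mathcal I(\eta;\text{one observation})\le p^{\gamma/4}\,\mathcal I(\eta;\text{one batch})+5/p.\tag{14}$$

Let $L_\Delta$ be the density of $N(0,I+\Delta)$ relative to $\phi=N(0,I)$. Put $\pi_h=P(\eta=h)$, $L_h=E(L_\Delta\mid\eta=h)$ and $\bar L=\pi_0L_0+\pi_1L_1$. If $\lambda_i$ are the eigenvalues of $\Delta$, then
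$$E_\phi L_\Delta^{-z}=\prod_i(1+\lambda_i)^{z/2}\Big(1+\frac{z\lambda_i}{1+\lambda_i}\Big)^{-1/2}.$$
The linear terms of the logarithm cancel, and $\sum\lambda_i^2\le t^2$. So for small $t$ this expectation is at most 2 at both $z=-2$ and $z=8/\gamma$. Jensen's and Markov's inequalities give
$$E_\phi L_h^2\le2,\qquad\phi(\bar L<p^{-\gamma/4})\le2p^{-2}.$$

The information in one observation is $E_\phi\sum_h\pi_hL_h\log(L_h/\bar L)$. The integrand is at most $\pi_0\pi_1(L_1-L_0)^2/\bar L$, and also at most $L_0+L_1$. Use the second bound, with Cauchy–Schwarz, where $\bar L<p^{-\gamma/4}$. This gives
$$\mathcal I(\eta;\text{one observation})\le p^{\gamma/4}\pi_0\pi_1E_\phi(L_1-L_0)^2+4/p .$$

For $X\sim N(0,I+\Delta)$ we have $Ee^{z^TX-\|z\|^2/2}=e^{z^T\Delta z/2}$, which determines the Hermite coefficients of $L_\Delta$. Parseval's identity yields
$$E_\phi(L_1-L_0)^2=\sum_{l\ge1}4^{-l}\binom{2l}l\|{\rm Sym}\,T_l\|_F^2\le\sum_{l\ge1}\|T_l\|_F^2 .$$
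Here $T_l=E(\Delta^{\otimes l}\mid\eta=1)-E(\Delta^{\otimes l}\mid\eta=0)$, and Sym averages over permutations of the $2l$ indices.

Given the positions of $l$ queries, let $\mu_l$ be the difference between the two conditional means of the product of their signs. Then $\|T_l\|_F^2=t^{2l}E\mu_l^2$.

Given the positions of a batch, let $\nu$ be the total variation distance between the two laws of its signs. We have $|\mu_l|\le2\nu$ for $l\le b$, and $|\mu_l|\le2$ always. Therefore
$$E_\phi(L_1-L_0)^2\le\tfrac43(E\nu^2+p^{-2}).$$
Pinsker's inequality gives $\mathcal I(\eta;\text{one batch})\ge2\pi_0\pi_1E\nu^2$. This proves (14).

Now let $\Phi(x,y)$ be the information about $\eta$ in ${\rm Poisson}(x)$ observations and ${\rm Poisson}(y)$ batches, with independent counts. Its partial derivatives are the expected conditional information in one further observation and in one further batch. Applying (14) to the posterior law of $(\eta,\Delta)$ gives
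$$\partial_x\Phi\le p^{\gamma/4}\partial_y\Phi+5/p .$$
Integration along a line segment gives $\Phi(x,0)\le\Phi(0,p^{\gamma/4}x)+5x/p$.

Take $x=4p^{1-\gamma}$. With probability tending to one, the left experiment has at least $2p^{1-\gamma}$ observations and the right one has at most $p^{1-\gamma/2}$ queries. Information about $\eta$ is at most $\log2$, so the lemma follows. $\square$

We now choose the parameters of Section 3.3.

**1. Two functions with matching statistics.** Fix an integer $k>2/\gamma$. For independent uniform labels $x_1,\dots,x_{2k}$, consider all statistics
$$E\Big[\prod_{(i,j)\in\mathcal A}\max(x_i,x_j)\prod_{i\in\mathcal B}f(x_i)\Big],\tag{15}$$
where $\mathcal A$ and $\mathcal B$ are lists of total length at most $k$. Repetitions and pairs with $i=j$ are allowed. The number of choices of these lists depends only on $k$. Take $L$ larger than that number.

The matrix $L-\max(x,x')=\min(L-x,L-x')$ is the covariance matrix of a random walk. Its inverse is tridiagonal with nonzero entries next to the diagonal. Hence $\mathcal K$ has distinct positive eigenvalues $\lambda_1,\dots,\lambda_L$.

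Write $\hat f_l$ for the coordinates of $f$ in an orthonormal eigenbasis. The functions with $\max|f|<1$ and all $\hat f_l>0$ form a nonempty open subset of $\mathbb R^L$. By invariance of domain, no continuous map from this set to a Euclidean space of lower dimension is injective. So it contains two distinct functions that agree on all statistics (15).

By (4),
$$Q_f=\alpha^2\sum_l\frac{\hat f_l^2}{1-\alpha^2\lambda_l}.$$
The two functions differ in some $\hat f_l^2$, and the $\lambda_l$ are distinct. The difference of their values of $Q_f$ is thus a nonzero rational function of $\alpha$, and it is nonzero for all sufficiently small $\alpha>0$. Name the functions $f_0,f_1$ so that
$$\kappa:=Q_{f_1}>Q_{f_0}.$$

**2. The priors.** Discard the isolated nodes. Put $u_i=1/(2q)$ on the leaves and $u_i=1/(2L+4)$ on the hubs and probes. Choose $t$ as in Lemma 2, with $2t\le1-1/M$, and set $\omega=t$. Choose $\alpha$ small enough that $\Delta=\Sigma_x-I$ satisfies (13) for both priors below. Then $\|\Delta\|\le t$, so the eigenvalue condition holds.

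For differential networks ($\eta=0$), use $f_0$ and $\kappa$ in (1). By (4) and Lemma 1, with probability tending to one, every ordering has
$$D(O)\ge\delta:=\omega(Q_{f_1}-Q_{f_0})/12 .$$

For identical networks ($\eta=1$), use $f_1$, with the realised value of $Q$ in place of $\kappa$. Replacing this value by $\kappa$ changes $\Sigma_x$ by $O_P(q^{-1/2})$ in Frobenius norm. The resulting Kullback–Leibler divergence for $2n$ observations is $O_P(n/q)=o_P(1)$. We may therefore use the same $\kappa$ under both priors when comparing their laws.

**3. The queries carry vanishing information.** Let $\eta$ be uniform. Link two queries if they share a leaf. A new query meets a given set of at most $2k$ leaves with probability at most $2k/q$. Among $N=\lceil p^{1-\gamma/2}\rceil$ queries, the probability of a connected family of size $k$ is at most
$$N^k(2k/q)^{k-1}=O(p^{1-k\gamma/2})=o(1).$$

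Condition on positions with no such family. Given the labels, each sign has mean equal to a constant, a constant times $\max(x_i,x_j)$, or a constant times $f_\eta(x_i)$. The constants do not depend on $\eta$. The expectation of any product of signs therefore factors, over connected families, into constants and statistics (15).

These expectations agree under the two priors, and they determine the law of the signs. The positions are independent of $\eta$, so the queries carry information $o(1)$.

By Lemma 2, the $2n$ observations also carry information $o(1)$. By Pinsker's inequality, their laws under the two priors have total variation distance tending to zero. $\square$
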